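# The Price of Reliability in Portfolios of Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider controls $N$ loans, each a finite-horizon MDP with continuously modulated transition probabilities. It seeks the highest expected return while violating its portfolio constraints with probability at most $\delta$. We characterize this trade-off for small $\delta$, over all policies that observe the whole portfolio. For any number of constraints and arbitrary bounded rewards, the optimum is bounded on both sides by a single-loan program with one *reserve* constraint per period. For a fixed model, the two bounds differ by perturbations of order $\sqrt{\log N/N}$. For one constraint, the reserve is given by the risk-sensitive Bellman recursion with a convex hull taken after every step. When one policy is safest, as for default counts in polyhedral models, the error does not depend explicitly on the number of states. For a fixed polyhedral model with a strictly feasible default constraint, $\delta\le N^{-1/2}$ and $\log(1/\delta)=o(N)$, reliability costs $(\Gamma+o(1))\sqrt{2\log(1/\delta)/N}$ per loan. The explicit constant $\Gamma$ involves only the variance that remains once no safer intervention is left.

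## 1 Introduction

A loan servicer can pay to change the probabilities with which its loans move between delinquency levels, and it must keep the fraction of defaults below a limit. Marecki, Petrik and Subramanian [1] model this as a constrained Markov decision process (CMDP) and solve it when the limit applies in expectation. A portfolio that meets a limit exactly in expectation typically misses it about half the time. Their first open question is therefore how to trade a higher servicing cost for a lower probability of violation.

Once that probability matters, the loans can no longer be optimized separately. A provider who sees a bad month in part of the portfolio can intervene harder in the rest. The natural dynamic program then tracks the joint state of all $N$ loans together with the remaining risk allowance.

We show that for small $\delta$ the problem reduces to a single loan again. Put $\theta=\log(1/\delta)/N$. The *reserve* of a plan in period $t$ is the worst excess over the limits that an adversary with relative-entropy budget $\theta$ can force, if the provider defends the limits at any cost after period $t$. The optimal trade-off is obtained by maximizing the ordinary expected return subject to a nonpositive reserve in every period. The defense itself does not appear in the objective, because it is rarely used. Our results are as follows.

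- For any constraints and bounded rewards, this program bounds the finite-$N$ optimum on both sides (Theorem 3.2). For a fixed model, it gives the exact frontier between return and violation exponent at every continuity point.
- For one constraint, the reserve is given by a *convexified* risk-sensitive Bellman recursion (Theorem 4.1). The convex hull accounts for feedback, which can raise the best exponent by an unbounded factor.
- When a safest policy exists, the reserve is explicit and the error bounds do not involve the number of states (Theorem 5.3). For convex action sets, concave rewards and $\theta\le1$, polynomially many convex programs solve the problem to any fixed accuracy (Theorem 5.6).
- For fixed polyhedral models with one strictly feasible constraint, we find the exact leading constant in the cost of reliability for moderately small $\delta$ (Theorem 6.1).

Exponential bounds are a standard way to obtain sufficient conditions for chance constraints [2], also in multi-agent MDPs [3]. Fu and Dubey [4] study policy synthesis for finite populations under aggregate chance constraints. Large deviations of uncontrolled credit portfolios are analyzed in [5], and Gaussian corrections for expected-reward population control in [6]. To our knowledge, none of this work determines the best return over all feedback policies at a given small violation probability.

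We use several known ideas. Describing rare-event control by a game against an entropy-limited adversary goes back to Dupuis and Kushner [7]; see [8] for many agents. The recursion without the convex hull is that of Howard and Matheson [9], and optimizing its parameter gives the entropic value-at-risk [10, 11]. Following a nominal plan while a backup remains available is the principle of safety filters [12]. That rare corrections cost little on average is familiar from feedback coding [13].

Section 2 defines the model. Sections 3 to 5 treat arbitrary constraints, one constraint, and models with a safest policy. Section 6 applies the results to loans.

## 2 Framework

In this section, we describe one loan, then the portfolio, and then the tools used in the proofs.

Decisions are made in periods $t=1,\dots,T$. The state sets $\mathcal S_1,\dots,\mathcal S_{T+1}$ have at most $n$ elements each. An action in $s\in\mathcal S_t$ is a distribution $a$ on $\mathcal S_{t+1}$, chosen from a nonempty compact set $\mathcal A(s)$. Rewards $r(s,a)\ge0$ are scaled so that their per-period suprema sum to at most $1$.

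There are $k$ losses $\ell_j:\mathcal S_{T+1}\to[0,1]$ with limits $q_j$. The *excess* of a terminal distribution $d$ is
$$F(d)=\max_j\,\big(\langle d,\ell_j\rangle-q_j\big).$$
Constraints on visits in intermediate periods, as in [1], are covered by recording the visit counts in the state. This multiplies $n$ by at most $(T+2)^k$.

The model is *polyhedral* if each $\mathcal A(s)$ is a finite union of polytopes on which $r(s,\cdot)$ is affine. We call the vertices of these polytopes *vertex actions*. The loan model of [1], with $\ell_\infty$-bounded modulations and $\ell_1$ costs, is polyhedral.

A *plan* is a sequence $u=(u_t)$ of finitely supported distributions on state-action pairs whose state marginals satisfy $d_1=\alpha$ and $d_{t+1}=\sum_{s,a}u_t(s,a)\,a$. Its return is $\rho(u)=\sum_t\langle u_t,r\rangle$. A loan *follows* $u$ by drawing its actions from $u_t(\cdot\mid s)$.

The portfolio has $N$ loans whose initial states have empirical distribution $\alpha$. Given the actions, the loans move independently. Loans with different models are represented by a disjoint union of state sets. We write $\hat d_t$ and $\hat u_t$ for the empirical distributions of states and of state-action pairs. A *policy* chooses all $N$ actions from the entire history and a random seed.

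**Definition 2.1.** The optimal return at violation probability $\delta$ and tolerance $x$ is
$$V_N(\delta,x)=\sup\Big\{\mathbf E\sum_t\langle\hat u_t,r\rangle\ :\ \mathbf P\big[F(\hat d_{T+1})>x\big]\le\delta\Big\},$$
where the supremum is over policies and $\sup\emptyset=-\infty$.

Only two numbers attached to a policy matter here. By Carathéodory's theorem we may therefore let the seed take finitely many values, so that all probability spaces are finite. Histories include the seed.

For a finitely supported state-action distribution $u$, the cost of steering the population to $d'$ is
$$I_u(d')=\min\Big\{\sum_{s,a}u(s,a)\,\mathrm{KL}(\nu_{s,a}\|a)\ :\ \sum_{s,a}u(s,a)\,\nu_{s,a}=d'\Big\}.$$
This function is convex and lower semicontinuous, and the set where it is finite is compact and convex. For a vector $c$ and $\tau>0$, put
$$e_{c,\tau}(a)=\tau\log\sum_{s'}a(s')\,e^{c(s')/\tau}.$$
This quantity is concave in $a$, nondecreasing and $1$-Lipschitz in $c$ for the maximum norm, and nonincreasing in $\tau$. The Gibbs variational principle, followed by Sion's minimax theorem [14], gives
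$$\max_{d'}\ \langle d',c\rangle-\tau I_u(d')=\langle u,e_{c,\tau}\rangle,\tag{2.1}$$
$$\max\{\langle d',c\rangle: I_u(d')\le y\}=\inf_{\tau>0}\ \langle u,e_{c,\tau}\rangle+\tau y\qquad(y\ge0).\tag{2.2}$$

We use two more standard facts. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies (*superadditivity*). Also, for any event $A$,
$$Q(A)\log\frac1{P(A)}\le \mathrm{KL}(Q\|P)+\log2.\tag{2.3}$$
Total variation distance is written $|d-d'|=\max_{0\le c\le1}\langle d-d',c\rangle$.

## 3 Portfolios with Arbitrary Constraints

In this section, we reduce the portfolio problem to a program over plans, with no further assumptions on the model.

**Definition 3.1.** For $\theta\ge0$, let $R_{T+1}(d,\theta)=F(d)$ and
$$Z_t(u,\theta)=\sup\big\{R_{t+1}\big(d',\theta-I_u(d')\big): I_u(d')\le\theta\big\},$$
$$R_t(d,\theta)=\inf\{Z_t(u,\theta): u\text{ has state marginal }d\}.$$
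We call $Z_t$ the *reserve*. The *reserve program* is
$$V(\theta,x)=\sup\{\rho(u): u\text{ is a plan and }Z_t(u_t,\theta)\le x\text{ for all }t\}.\tag{3.1}$$

Every period is tested against the full budget $\theta$. At $\theta=0$ the constraints reduce to $F(d_{T+1})\le x$, so $V(0,0)$ is the risk-neutral optimum of [1].

**Theorem 3.2.** *Let $N\ge\max\{T,4\}$ and $\delta=e^{-N\theta}$, and put*
$$\gamma=\frac{\theta+2nT\log N}{N},\qquad\beta=9T\sqrt{\frac{n\log N}{N}}.$$
*If $\theta\ge\gamma$, then for every $x$,*
$$V(\theta+\gamma,\,x-\beta)-\beta\ \le\ V_N(\delta,x)\ \le\ V(\theta-\gamma,\,x+\beta)+\beta.$$

In particular, fix the model, $\alpha$ and $\theta>0$. Then $V_N(e^{-N\theta},x)\to V(\theta,x)$ wherever $V$ is continuous. Since $V$ is monotone in both arguments, this holds for almost every $(\theta,x)$.

The proof needs two lemmas. Because the actions are continuous, we compare state-action distributions in the seminorm
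$$\|u-u'\|=\sup_{0\le c\le1,\ \tau>0}|\langle u-u',e_{c,\tau}\rangle|\ \le\ |u-u'|.$$

**Lemma 3.3.** *The functions $R_t$ and $Z_t$ are nondecreasing in $\theta$. Moreover, $R_t(\cdot,\theta)$ is $1$-Lipschitz in total variation and $Z_t(\cdot,\theta)$ is $1$-Lipschitz in $\|\cdot\|$.*

*Proof.* We use backward induction. The claims hold for $R_{T+1}$, and monotonicity is inherited directly.

Take $u,u'$ and $d'$ with $y=I_u(d')\le\theta$. By (2.2), the support functions of $\{I_u\le y\}$ and $\{I_{u'}\le y\}$ differ by at most $\|u-u'\|$ at every $0\le c\le 1$. By the minimax theorem, some $d''$ satisfies $I_{u'}(d'')\le y$ and $|d'-d''|\le\|u-u'\|$. The claims for $R_{t+1}$ now give $Z_t(u',\theta)\ge Z_t(u,\theta)-\|u-u'\|$.

Finally, changing the marginal of $u$ from $d$ to $\tilde d$ while keeping its conditional action distributions moves it by $|d-\tilde d|$. This proves the claim for $R_t$. □

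**Lemma 3.4.** *Let $N\ge4$ and $\zeta=3\sqrt{n\log N/N}$. If $\hat u$ is the empirical distribution of $N$ independent state-action pairs, then $\mathbf P[\|\hat u-\mathbf E\hat u\|>\zeta]\le N^{-2}$. For $N$ independent states, $\mathbf P[|\hat d-\mathbf E\hat d|>\zeta]\le N^{-2}$.*

*Proof.* Rounding $c$ to the nearest multiples of $1/N$ changes $\langle\hat u-\mathbf E\hat u,e_{c,\tau}\rangle$ by at most $1/N$. For each rounded $c$, the function $e_{c,\tau}$ extends continuously and monotonically to $\tau\in[0,\infty]$. Choose $N+1$ values of $\tau$, including both endpoints, such that consecutive values of $\langle\mathbf E\hat u,e_{c,\tau}\rangle$ differ by at most $1/N$. By monotonicity, restricting to these values loses at most another $1/N$. Hoeffding's inequality gives
$$\mathbf P\big[\|\hat u-\mathbf E\hat u\|>y+2/N\big]\le2(N+1)^{n+1}e^{-2Ny^2}.$$
Taking $y=2\zeta/3$ proves the first claim. The second follows from a union bound over the $2^n$ sets of states. □

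*Proof of Theorem 3.2.* Note that $\beta=3T\zeta$.

*Lower bound.* Let $\theta'=\theta+\gamma$, and let $u$ be feasible for $V(\theta',x-\beta)$. The policy keeps a budget, with $\theta_1=\theta'$ and $\theta_{t+1}=\theta_t-I_{\hat u_t}(\hat d_{t+1})$.

The loans follow $u$ independently as long as the drawn actions satisfy $\|\hat u_t-u_t\|\le\zeta$. At the first failure, the policy discards the drawn actions. From that period on, it chooses actions with
$$Z_t(\hat u_t,\theta_t)\le R_t(\hat d_t,\theta_t)+2\zeta.$$
Such actions exist: take a $\zeta$-minimizer in the definition of $R_t$, sample from it, and apply Lemmas 3.3 and 3.4. If $\theta_t<0$, the policy acts arbitrarily. A failure has probability at most $T/N^2\le1/N$, so the return is at least $\rho(u)-1/N$.

Suppose that $\theta_{T+1}\ge0$. Then $R_{t+1}(\hat d_{t+1},\theta_{t+1})\le Z_t(\hat u_t,\theta_t)$ for all $t$. We have $R_1(\alpha,\theta')\le x-\beta$, and $Z_t(\hat u_t,\theta_t)\le x-\beta+\zeta$ before a failure. Each remaining period adds at most $2\zeta$. Hence $F(\hat d_{T+1})\le x$.

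It remains to bound $\mathbf P[\theta_{T+1}<0]$. Given the past, condition on the event $\hat d_{t+1}=d'$. Superadditivity and convexity show that this event has probability at most $e^{-NI_{\hat u_t}(d')}$. There are at most $(N+1)^n$ possible values of $d'$, so
$$\mathbf E\exp\Big(N\sum_tI_{\hat u_t}(\hat d_{t+1})\Big)\le(N+1)^{nT}.$$
Markov's inequality gives $\mathbf P[\theta_{T+1}<0]\le(N+1)^{nT}e^{-N\theta'}\le\delta$.

*Upper bound.* Fix a feasible policy, and now let $\theta'=\theta-\gamma$. Call a history *exposed* if $Z_t(\hat u_t,\theta')>x+2T\zeta$. We claim that the conditional violation probability $p$ at an exposed history is at least $N\delta$.

Define a law $Q$ for the future, starting with the budget $\theta_t=\theta'$. In each period $i\ge t$, pick $d'$ within $\zeta$ of attaining $Z_i(\hat u_i,\theta_i)$. Move the loans independently by the distributions $\nu$ that attain $I_{\hat u_i}(d')$, and subtract this cost from the budget. By the chain rule, $Q$ has relative entropy at most $N\theta'$ with respect to the true law.

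With $Q$-probability at least $1-1/N$, each $\hat d_{i+1}$ is within $\zeta$ of its target $d'$. The reserve then falls by at most $2\zeta$ per period, so $F(\hat d_{T+1})>x$. By (2.3),
$$\Big(1-\frac1N\Big)\log\frac1p\le N\theta'+\log2\le\Big(1-\frac1N\Big)(N\theta-\log N),$$
which proves the claim. Stopping at the first exposed history shows that one occurs with probability at most $1/N$.

Thus, with probability at least $1-2/N$, no history is exposed and $|\hat d_{t+1}-\sum_{s,a}\hat u_t(s,a)a|\le\zeta$ for every $t$. Some such path earns at least the policy's return minus $2/N$. Let $u$ be the plan that uses this path's conditional action distributions $\hat u_t(\cdot\mid s)$, with arbitrary actions in unoccupied states. Induction gives $|u_t-\hat u_t|\le(t-1)\zeta$. Therefore $Z_t(u_t,\theta')\le x+3T\zeta$ for all $t$, and $\rho(u)$ is at least the policy's return minus $T\zeta$. □

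The reduction has two limitations. The reserve is the value of a game on the simplex, and the error grows with $n$. The next two sections address them in turn.

## 4 Portfolios with One Constraint

From now on $k=1$, so $F(d)=\langle d,\ell\rangle-q$. In this section, we eliminate the adversary.

The risk-sensitive Bellman operator is $(B_\tau c)(s)=\min_{a\in\mathcal A(s)}e_{c,\tau}(a)$. Define sets of pairs by
$$\mathcal K_{T+1}=\{(\ell,\tau):\tau>0\},\qquad \mathcal K_t=\operatorname{conv}\{(B_\tau c,\tau):(c,\tau)\in\mathcal K_{t+1}\}.\tag{4.1}$$

**Theorem 4.1.** *For one constraint and every $\theta\ge0$,*
$$R_t(d,\theta)=\inf_{(c,\tau)\in\mathcal K_t}\langle d,c\rangle+\tau\theta-q,\qquad Z_t(u,\theta)=\inf_{(c,\tau)\in\mathcal K_{t+1}}\langle u,e_{c,\tau}\rangle+\tau\theta-q.$$

*Proof.* The first formula holds at $T+1$. Assume it at $t+1$. Its right side equals $-\infty$ for negative budgets, because $\mathcal K_{t+1}$ contains pairs with arbitrarily large $\tau$ and $0\le c\le1$. We may therefore drop the budget constraint:
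$$Z_t(u,\theta)+q=\sup_{d':\,I_u(d')<\infty}\ \inf_{(c,\tau)\in\mathcal K_{t+1}}\ \langle d',c\rangle+\tau\big(\theta-I_u(d')\big).$$
The expression is affine on the convex set $\mathcal K_{t+1}$. It is concave and upper semicontinuous in $d'$, which ranges over a compact convex set. Sion's theorem exchanges the two operations, and (2.1) gives the formula for $Z_t$.

Minimizing over $u$ with marginal $d$ replaces $\langle u,e_{c,\tau}\rangle$ by $\langle d,B_\tau c\rangle$. The resulting objective is linear in $(B_\tau c,\tau)$, so passing to the convex hull does not change its infimum. □

Once a pair from $\mathcal K_{t+1}$ is chosen for each $t$, the program (3.1) becomes a CMDP with $T$ expected-cost constraints. Each pair also certifies a bound with no error term.

**Proposition 4.2.** *Let $(c,\tau)\in\mathcal K_t$. For every $N$ and every joint state in period $t$, some policy has $\mathbf P[F(\hat d_{T+1})>0]\le\exp\big(-N(q-\langle\hat d_t,c\rangle)/\tau\big)$.*

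*Proof.* The claim is immediate at $T+1$. For a pair $(B_\tau c,\tau)$, take the minimizing actions and use
$$\mathbf E\exp\big(N\langle\hat d_{t+1},c\rangle/\tau\big)=\exp\big(N\langle\hat d_t,B_\tau c\rangle/\tau\big).$$
At a convex combination of such pairs, the ratio $(q-\langle\hat d_t,c\rangle)/\tau$ is at most its largest value over the components. Use the policy of that component. □

The hull thus records the option to change the risk parameter after observing the portfolio. Without it, (4.1) certifies only policies under which the loans act independently. The difference can be arbitrarily large.

**Example 4.3.** *Let $T=2$, $0<\omega\le1/4$ and $q=(1-\omega)/2$. Each loan first moves to $A$ or $B$ with equal probability. In $B$ the loss is $1/2-\omega$. In $A$ the provider either settles for a loss of $1/2$ or waits. Waiting gives loss $1$ with probability $e^{-1/\omega}$ and loss $0$ otherwise.*

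*With feedback, settle if at least half the loans are in $B$, and wait otherwise. A violation then needs more than $N/8$ unit losses. The violation exponent is at least $1/(8\omega)-\log2$.*

*Now let each loan's action depend only on its own history and a shared seed, and fix the seed. Consider the event that the loans which would settle go to $A$, that $\lceil2\omega N\rceil$ of the others (or all, if there are fewer) go to $A$ and lose $1$, and that the rest go to $B$. The average loss is then at least $1/2>q$. So the exponent is at most $2+\log2$ as $N\to\infty$, for every $\omega$.*

## 5 Portfolios with a Safest Policy

In this section, we obtain an explicit reserve, sharper bounds and a solution method. For a deterministic Markov policy $\pi^\circ$ of one loan, let $Y(s,a)$ be the loss when $a$ is taken in $s$ and $\pi^\circ$ is used afterwards.

**Assumption 1.** There are $\pi^\circ$ and $\kappa\ge0$ such that:

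- (a) $Y(s,\pi^\circ(s))$ is stochastically no larger than $Y(s,a)$, for all $s$ and $a$;
- (b) from every state, $\pi^\circ$ maximizes the expected return minus $\kappa$ times the expected loss.

**Lemma 5.1.** *Assumption 1 holds in every polyhedral model in which each loan loses either $0$ or its own fixed exposure.*

*Proof.* For a single loan, any action can be replaced by a random vertex action with the same mean transition and reward, as in [1, Section 3]. There are finitely many deterministic Markov policies on vertex actions. One of them therefore satisfies (b) for an unbounded set of $\kappa$. This policy minimizes the expected loss from every state. For two-valued losses, this implies (a). □

We make Assumption 1 for the rest of the section. Define
$$m(s,a)=\mathbf E\,Y(s,a),\qquad g_\tau(s,a)=\tau\log\mathbf E\,e^{Y(s,a)/\tau},\qquad c_\tau(s)=g_\tau(s,\pi^\circ(s)),$$
with $c_\tau=\ell$ on terminal states. For a default indicator, $g_\tau=\tau\log(1+(e^{1/\tau}-1)m)$. For any plan, $m_t(u)=\langle u_t,m\rangle$ is nondecreasing in $t$, and $m_T(u)$ is the expected loss.

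**Lemma 5.2.** *The reserve is $Z_t(u,\theta)=\inf_{\tau>0}\langle u,g_\tau\rangle+\tau\theta-q$. Moreover:*

1. *$Z_t(u,0)=\langle u,m\rangle-q$, and $Z_t(u,\theta+y)\le Z_t(u,\theta)+\sqrt{y/2}$ for $y\ge0$.*
2. *For $\theta,h>0$, restricting $\tau\theta$ to $\{h,2h,\dots,\lceil\sqrt\theta/h\rceil h\}$ raises the infimum by at most $h$.*

*Proof.* By (a), $B_\tau$ maps $c_\tau$ on $\mathcal S_{t+1}$ to $c_\tau$ on $\mathcal S_t$, so $(c_\tau,\tau)\in\mathcal K_t$. The function $c_\tau(s)$ is convex in $\tau$, being the perspective of a log-moment generating function. Since $B_\tau$ is monotone, induction shows that every $(c,\tau)\in\mathcal K_t$ has $c\ge c_\tau$. Theorem 4.1 gives the formula.

Jensen's inequality and Hoeffding's lemma give $m\le g_\tau\le m+1/(8\tau)$. This proves part 1 at $\theta=0$, and concavity of $Z_t$ in $\theta$ gives the rest. The same bounds show that values with $\tau\theta>\sqrt\theta$ do not affect the infimum. Rounding any other $\tau$ up to the grid does not increase $g_\tau$, which proves part 2. □

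**Theorem 5.3.** *Suppose that Assumption 1 holds. Let $b=\log(1/\delta)\ge4$, $\theta=b/N$ and $\eta=4\sqrt{T\log b/N}$. Then for every $x$,*
$$V(\theta,x-\eta)-\frac{3\kappa}{\sqrt N}\ \le\ V_N(\delta,x)\ \le\ V(\theta,x+\eta)+\eta+\frac{3\kappa}{\sqrt N}+2\delta.$$

The number of states does not appear, so every loan may have its own model. The safety margin has scale $\sqrt{b/N}$, whereas $\eta$ depends on $b$ only through $\log b$.

We first establish two lemmas. The first adapts a conditioning argument of Csiszár [15].

**Lemma 5.4.** *For any policy and any event $E$ of positive probability, there is a plan $u$ such that, for all $t$,*
$$\big|u_t-\mathbf E[\hat u_t\mid E]\big|\le\epsilon_E:=\sqrt{\frac{\log(1/\mathbf P[E])}{2N}}.$$

*Proof.* Let $\bar u_t=\mathbf E[\hat u_t\mid E]$. Let $\nu_{s,a}$ be the distribution of the next state of a uniformly chosen loan, given $E$ and given that its current pair is $(s,a)$. The conditioned law has relative entropy $\log(1/\mathbf P[E])$ with respect to the original law. The chain rule, superadditivity and convexity give
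$$\sum_t\sum_{s,a}\bar u_t(s,a)\,\mathrm{KL}(\nu_{s,a}\|a)\le\frac1N\log\frac1{\mathbf P[E]}.$$
The Markov chain with action distributions $\bar u_t(\cdot\mid s)$ and transitions $\nu$ has marginals $\bar u_t$. Replacing $\nu$ by the true transitions gives a plan $u$. The left side above is the relative entropy between these two path laws, so Pinsker's inequality completes the proof. □

**Lemma 5.5.** *Suppose that $V(\theta,x)>-\infty$. If a plan $u$ has $m_T(u)\le q+x+y$ with $y\ge0$, then $\rho(u)\le V(\theta,x)+\kappa\big(y+\sqrt{\theta/2}\big)$.*

*Proof.* The plan $u^\circ$ of $\pi^\circ$ minimizes $Z_1$, and its reserves are nonincreasing in $t$ by Jensen's inequality. It is therefore feasible. Move from $u$ toward $u^\circ$ until the expected loss is at most $q+x-\sqrt{\theta/2}$ or $u^\circ$ is reached. The resulting plan is feasible, in the first case by part 1 of Lemma 5.2. By (b), its return has fallen by at most $\kappa$ times the fall in expected loss. □

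*Proof of Theorem 5.3.* By shifting $q$, we may take $x=0$.

*Lower bound.* Let $u$ be feasible for $V(\theta,-\eta)$, and put $\theta'=\theta+\log(T+2)/N$. By Lemma 5.2, there are $\tau_t$ with $\langle u_t,g_{\tau_t}\rangle+\tau_t\theta'\le q-\eta/2$. The loans follow $u$ independently. Before the drawn actions are executed, the policy tests whether
$$\langle\hat u_t,g_{\tau_t}\rangle+\tau_t\theta'\le q.\tag{5.1}$$
The first failure raises an alarm. The policy then switches loans to $\pi^\circ$, one at a time, until the conditional expected average loss is at most $q-\sqrt{\theta'/2}$ or all loans are switched. The other loans keep their drawn actions and continue to follow $u$. There are no further tests.

A violation falls into one of $T+2$ cases.

- The switching reaches its target. By Hoeffding's inequality, this case has probability at most $e^{-N\theta'}$.
- For some $t\le T$, test $t$ is passed and all loans use $\pi^\circ$ afterwards. For $t=T$ this is the case of no alarm. For each $t$, compare with the policy that always switches every loan after period $t$. Chernoff's bound and (5.1) give probability at most $e^{-N\theta'}$.
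- All loans are switched in period $1$. The actions of $\pi^\circ$ satisfy (5.1) in that period, so the same bound holds.

The total is $(T+2)e^{-N\theta'}=\delta$.

By Hoeffding's inequality, an alarm has probability at most $Te^{-N\eta^2/2}=Tb^{-8T}$. Let $M$ be the conditional expectation, at the alarm, of the average loss under the uninterrupted plan. That average loss has mean $m_T(u)\le q$ and variance at most $1/(4N)$. The switching lowers the expected average loss by at most $|M-m_T(u)|+\sqrt{\theta'/2}+1/N$. By (b), the return falls by at most
$$\kappa\Big(\frac1{2\sqrt N}+Tb^{-8T}\sqrt{\theta'/2}+\frac1N\Big)\le\frac{3\kappa}{\sqrt N}.$$

*Upper bound.* Fix a feasible policy. Let $\Psi_t$ be the conditional violation probability if every loan were to use $\pi^\circ$ after the actions of period $t$. Stochastic order is preserved by independent sums, so (a) makes $\Psi_t$ a submartingale. Also $\mathbf E\Psi_T\le\delta$.

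Put $\xi=2\sqrt{\log b/N}$, and suppose that $Z_t(\hat u_t,\theta)>\xi$. With $\theta''=\theta-(\log b+2)/N\ge0$, Lemma 5.2 gives $Z_t(\hat u_t,\theta'')>\sqrt{\log b/(2N)}$. Apply (2.2) to the distributions of the $Y(s,a)$. It yields a product law for the losses with relative entropy at most $N\theta''$ and average mean above $q+\sqrt{\log b/(2N)}$. Under this law a violation has probability at least $1-1/b$. By (2.3),
$$\Big(1-\frac1b\Big)\log\frac1{\Psi_t}\le b-\log b-2+\log2\le\Big(1-\frac1b\Big)(b-\log b),$$
so $\Psi_t\ge b\delta$. By Doob's inequality, the event $A$ that $Z_t(\hat u_t,\theta)\le\xi$ for all $t$ has probability at least $1-1/b$.

Partition $A$ according to the best sequence $(\tau_t)$ on the grid of Lemma 5.2 with $h=1/\sqrt N$. There are at most $b^T$ cells. Call a cell *large* if its probability is at least $b^{-T-1}$. The large cells have total probability at least $1-2/b>0$. We bound the return on three kinds of events.

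- On a large cell $E$, the constraints with the fixed $\tau_t$ are linear in $\hat u_t$. Lemma 5.4 gives a plan whose reserves are at most $\xi+1/\sqrt N+\epsilon_E\le\eta$. Hence $V(\theta,\eta)\ge0$, and the conditional return on $E$ is at most $V(\theta,\eta)+\eta/4$.
- On the event $D=\{\langle\hat u_T,m\rangle>q+\xi\}$, which is disjoint from $A$, Hoeffding's inequality gives $\Psi_T\ge1/2$. So $D$ contributes at most $2\delta$.
- The remaining event $E$ has probability $p\le2/b$. If $p>0$, Lemmas 5.4 and 5.5 bound its conditional return by $V(\theta,\eta)+(1+\kappa)\epsilon_E+\kappa\sqrt{\theta/2}$. Here $p\,\epsilon_E\le1/\sqrt N$ and $p\sqrt{\theta/2}\le1/\sqrt N$.

Adding the three contributions proves the bound. □

The program (3.1) is not convex, because the reserve is concave in the plan. However, $\tau_t$ needs to change only a bounded number of times, whatever the horizon.

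**Theorem 5.6.** *Suppose that Assumption 1 holds, each $\mathcal A(s)$ is convex, and $r(s,\cdot)$ is continuous and concave. Let $0<\theta\le1$, $0<\varepsilon<1$ and $V(\theta,x)>-\infty$. Then a plan with return at least $V(\theta,x)$ and all reserves at most $x+4\varepsilon\sqrt\theta$ can be found by solving at most $(2T/\varepsilon)^J$ convex programs, where $J=1+6e^{1/\varepsilon}/\varepsilon^3$. Each has $O\big(Tn^2/(\varepsilon\sqrt\theta)\big)$ variables.*

*Proof.* Let $h=\varepsilon\sqrt\theta$. The grid of Lemma 5.2 has at most $2/\varepsilon$ points, each with $1/\tau\le h/\varepsilon^2\le1/\varepsilon$. Fix a feasible plan $u$, and put $\varphi_t^\tau=\langle u_t,g_\tau-m\rangle\in[0,1/(8\tau)]$.

A monotone coupling in (a), together with $\log z\le z-1$, gives
$$g_\tau(s,a)-c_\tau(s)\le e^{1/\tau}\big(m(s,a)-m(s,\pi^\circ(s))\big).$$
Jensen's inequality gives $\langle d_{t+1},c_\tau\rangle\le\langle u_t,g_\tau\rangle$. Therefore
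$$\varphi_{t+1}^\tau-\varphi_t^\tau\le(e^{1/\tau}-1)\big(m_{t+1}(u)-m_t(u)\big).$$
The increases of $\varphi^\tau$ sum to at most $e^{1/\tau}-1$, so its total variation in $t$ is at most $3e^{1/\tau}/\tau$. Summed over the grid, this is at most $(J-1)h$.

The periods thus split into at most $J$ intervals on which every $\varphi^\tau$ varies by at most $h$. On each interval, use the grid point that is best in its first period. Then $\langle u_t,g_{\tau_t}\rangle+\tau_t\theta\le q+x+3h$ for all $t$. We enumerate all piecewise constant sequences of this kind.

For a given sequence and $j=0,\dots,\lceil1/h\rceil$, let $\mathcal A_j(s)=\{a\in\mathcal A(s):g_{\tau_t}(s,a)\le jh\}$. This set is convex, because $\exp(g_\tau(s,a)/\tau)$ is linear in $a$. Following [1, Section 4], introduce flow vectors $w_{s,j}$ in the cone over $\mathcal A_j(s)$, with masses $\mu_{s,j}=\mathbf 1^{\mathsf T}w_{s,j}$. Maximize the concave function $\sum_{s,j}\mu_{s,j}\,r(s,w_{s,j}/\mu_{s,j})$ subject to flow conservation and
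$$\sum_{s\in\mathcal S_t}\sum_j jh\,\mu_{s,j}+\tau_t\theta\le q+x+4h\qquad\text{for all }t.$$
Every solution gives a plan with reserves at most $x+4h$. Conversely, assign each action of $u$ to the smallest possible $j$ and merge the actions within each $(s,j)$. This gives a solution for the sequence constructed above. Its value is at least $\rho(u)$ by concavity. □

Apply Theorem 5.6 with $x=\eta$ and add the alarm rule (5.1). The resulting policy exceeds $q+2\eta+4\varepsilon\sqrt\theta$ with probability at most $\delta$. Its return is at least $V_N(\delta,0)-\eta-6\kappa/\sqrt N-2\delta$.

## 6 Application to Loan Delinquency Management

In this section, we compute what the provider pays for reliability, to leading order.

Fix $\alpha$ and a polyhedral model with one constraint. We do not require Assumption 1. Set $m=\ell$ and $v=0$ on terminal states, and define
$$m(s,a)=\langle a,m\rangle,\qquad v(s,a)=\langle a,v\rangle+\operatorname{Var}_a(m).$$
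Let $(m(s),v(s))$ be the lexicographic minimum of these pairs over the vertex actions. They are the mean and variance of the loss under a policy that minimizes first the mean and then the variance. Under Assumption 1, $m$ agrees with its earlier meaning.

Put $m_t(u)=\langle u_t,m\rangle$ and $\sigma_t(u)^2=\langle u_t,v\rangle$. Over plans on vertex actions, consider the linear program
$$\Phi(z)=\max\{\rho(u): m_t(u)\le q-z_t\text{ for all }t\}.$$
At $z=0$ the last constraint implies the others, so $\Phi(0)=V(0,0)$. Let $\mathcal U$ and $\mathcal Y$ be the sets of optimal plans and optimal multiplier vectors at $z=0$.

**Theorem 6.1.** *Suppose that some plan has expected loss strictly below $q$. Let $N\to\infty$ with $\log(1/\delta)=o(N)$. Assume either that $\log(1/\delta)/\log N\to\infty$, or that Assumption 1 holds and $\delta\le N^{-1/2}$. Then*
$$V_N(\delta,0)=V(0,0)-(\Gamma+o(1))\sqrt{\frac{2\log(1/\delta)}N},\qquad\Gamma=\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\sum_ty_t\,\sigma_t(u).$$

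*Proof.* We first show that, uniformly over plans as $\theta\to0$,
$$Z_t(u_t,\theta)=m_t(u)-q+\sqrt{2\theta}\,\sigma_t(u)+O(\theta^{2/3}).\tag{6.1}$$
Put $L=\theta^{-1/3}$. For bounded $X$ and $\tau\ge1$, we have $\tau\log\mathbf Ee^{X/\tau}=\mathbf EX+\operatorname{Var}X/(2\tau)+O(\tau^{-2})$.

For every $\tau$, the set $\mathcal K_{t+1}$ contains a pair whose vector is at most the risk-sensitive value of the lexicographic policy. Taking $\tau=\sigma_t(u)/\sqrt{2\theta}+L$ in Theorem 4.1 gives the upper bound in (6.1).

For the lower bound, we claim that every $(c,\tau)\in\mathcal K_t$ satisfies
$$c\ge m+\frac v{2(\tau+L)}-O(L^{-2}).$$
This holds at $T+1$. If it holds at $t+1$, then for $(c,\tau)\in\mathcal K_{t+1}$,
$$e_{c,\tau}(a)\ge e_{c,\tau+L}(a)\ge m(s,a)+\frac{v(s,a)}{2(\tau+L)}-O(L^{-2}).\tag{6.2}$$
The left side is minimized at a vertex action, by concavity. For large $L$, the lexicographic minimizer minimizes the right side among the finitely many vertex actions. The claimed bound is convex in $\tau$, so it survives the convex hull. This proves the claim. Now (6.2) and
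$$\frac{\sigma^2}{2(\tau+L)}+\tau\theta\ge\sqrt{2\theta}\,\sigma-L\theta$$
complete the proof of (6.1).

Splitting actions into vertex actions preserves the return and does not increase any reserve. We may therefore restrict (3.1) to the polytope of plans on vertex actions. By strict feasibility and linear programming duality, $\mathcal Y$ is bounded and
$$\Phi(z)=\Phi(0)-\max_{y\in\mathcal Y}\langle y,z\rangle$$
for small $z$. Let $x=o(\sqrt\theta)$ and fix $\varepsilon>0$.

Take $u^*\in\mathcal U$ and $z_t=\sqrt{2\theta}(\sigma_t(u^*)+\varepsilon)$. Hoffman's bound [16] states that the distance to a nonempty polyhedron with a fixed constraint matrix is at most a constant times the largest constraint violation. Hence $\Phi(z)$ has an optimal plan within $O(\sqrt\theta)$ of $u^*$. By (6.1), this plan is feasible for $V(\theta,x)$ when $\theta$ is small. Thus $V(\theta,x)\ge\Phi(0)-(\Gamma+o(1))\sqrt{2\theta}$.

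Conversely, take feasible plans whose returns are within $\theta$ of $V(\theta,x)$. Every limit point $u^*$ of these plans lies in $\mathcal U$. Along a subsequence converging to $u^*$, they are eventually feasible for $\Phi(z)$ with $z_t=\sqrt{2\theta}(\sigma_t(u^*)-\varepsilon)$. Therefore
$$V(\theta,x)=\Phi(0)-(\Gamma+o(1))\sqrt{2\theta}.$$

Finally, put $\theta=\log(1/\delta)/N$. In the first case, Theorem 3.2 applies with $\gamma=o(\theta)$ and $\beta=o(\sqrt\theta)$. In the second, Theorem 5.3 applies and all of its error terms are $o(\sqrt\theta)$. □

The constant has a direct interpretation. The total weight $\sum_ty_t$ is at most the marginal cost $\lambda$ of tightening the risk-neutral constraint. A period has positive weight only if $m_t(u)=q$, which means that the plan holds back no loss-reducing intervention after period $t$. For a default indicator, such a period has
$$\sigma_t(u)^2=q(1-q)-\operatorname{Var}_{u_t}(m).$$
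For comparison, let all loans start in one state and independently follow one plan. The default count is then binomial, and the usual tail estimate gives the constant $\lambda\sqrt{q(1-q)}$. Central control avoids paying for the variance that is resolved while the provider can still react.

**Example 6.2.** *Each loan becomes delinquent with probability $0.1$, and otherwise it is repaid. A delinquent loan defaults with probability $0.9$. This probability can be lowered as far as $0.1$, at a cost equal to the reduction. The limit is $q=0.05$, so $\lambda=1$.*

*Independent use of one plan has the constant $\sqrt{0.0475}\approx0.218$. The optimal plan on vertex actions fully treats half of the delinquent loans. It has $m_1=0.01<q$ and $\sigma_2^2=0.009$, so $\Gamma\approx0.095$. The deterministic risk-neutral solution of [1] lowers every delinquent loan's default probability to $0.5$. It has the same return but $\sigma_2\approx0.158$. Treating identical loans differently is therefore useful even when the rewards are linear.*

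## 7 Conclusion

We characterized the trade-off between return and a small probability of violating portfolio constraints by a program over single-loan plans. For one constraint, its reserves obey a convexified risk-sensitive Bellman recursion. With a safest policy, the reserves are explicit and the bounds allow every loan to have its own model. For default counts in the polyhedral model of [1], we obtained an approximation scheme and the exact leading cost of reliability.

Several questions remain. Our results do not give the leading correction for fixed $\delta$, where it can pay to abandon the constraint with probability close to $\delta$. We have no efficient method for the reserve program on large models without a safest policy. Finally, the exponent in Theorem 5.6 grows quickly with $1/\varepsilon$, and we do not know whether this is necessary.
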